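# De-Noising Without a Noise Model

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Donoho (1995) showed that in Gaussian white noise, soft-thresholding gives a reconstruction which is both as smooth as the unknown function $f$ and nearly minimax. We ask what survives when the errors are known only to have median zero, each given its predecessors. For $n$ equispaced samples on $[0,1]^d$, and smoothness $s$ below the order of the wavelets, we construct one estimator with two properties. [Smooth]: Under every such noise, with probability at least $1-8n^{-3}$, its norm is at most a constant times that of $f$ in all spaces $B^s_{p,q}$, and all spaces $F^s_{p,q}$ with $q\ge1$, having $s>d/p$. For area samples and $p,q\ge1$, this extends to $s>d/(2p)$. [Adapt]: If the error distribution functions also cross their medians with slope bounded below, its mean-squared error is $O((\log n/n)^{2s/(2s+d)})$ over balls of these spaces with $s>d/p$. No moments are needed. We then prove that the index $d/(2p)$ cannot be lowered. Demanding [Smooth] in a single space below it costs every estimator a power of $n$, even when the noise turns out to be Gaussian, and we determine that power.**

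*Index Terms*— **Distribution-free inference, sign tests, wavelet thresholding, optimal recovery, Hausdorff content, minimax lower bounds.**

## I. Introduction

Donoho [8] asks two things of a de-noising method. With high probability the reconstruction should be no rougher than the object, in many norms at once. Its mean-squared error should also be nearly minimax over the balls of those norms. He calls these properties [Smooth] and [Adapt], and proves both for soft-thresholding in Gaussian white noise.

The purpose of [Smooth] is to keep noise from being reported as structure. Yet the guarantee rests on the noise model, and one large outlier is enough to produce a false spike. The paper [8] raises both unknown noise levels and non-Gaussian errors, and observes that thresholding is sensitive to the tails of the distribution. We show that almost the entire noise model can be discarded, and we locate the point at which this stops being possible.

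Divide $[0,1)^d$ into $n=2^{j_1d}\ge2$ equal cubes, called *cells*, listed in any fixed order. We observe

$$y_i=f_i+z_i,\qquad i=1,\dots,n. \tag{1}$$

For any function $h$, the symbol $h_i$ denotes either its value at the lower corner of cell $i$ (*point samples*) or its average over that cell (*area samples*). Both schemes appear in [8].

Write $\Pr_i$ for probability conditional on $z_1,\dots,z_{i-1}$. The noise belongs to the class $\mathcal N$ if

$$\Pr\nolimits_i\{z_i>0\}\le\tfrac12,\qquad \Pr\nolimits_i\{z_i<0\}\le\tfrac12\qquad\forall i .$$

Such errors may be skewed, discrete or without moments, and their law may change at every cell. For $0<b\le1/2$, the subclass $\mathcal N(b)$ is defined by

$$\Pr\nolimits_i\{z_i\ge x\}\le\tfrac12-bx,\qquad \Pr\nolimits_i\{z_i\le-x\}\le\tfrac12-bx,\qquad 0<x\le b .$$

Gaussian or Cauchy white noise of any fixed scale belongs to some $\mathcal N(b)$.

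We use the tensor-product wavelets on the cube obtained from [4], with regularity $R\ge1$ and $D$ vanishing moments.

*Definition:* $\mathcal A$ consists of the Besov spaces $B^s_{p,q}$ and Triebel spaces $F^s_{p,q}$ on the cube with $d(1/p-1)_+<s<\min(R,D)$. For Triebel spaces we also require $p<\infty$ and $s>d(1/q-1)_+$. The subscale $\mathcal S$ consists of the members of $\mathcal A$ with $s>d/p$.

Thus $\mathcal S$ is the scale of [8], apart from some Triebel spaces with $q<1$.

For each $0<\gamma\le1/2$ we construct an estimator $\hat f_n^\gamma$, which uses no information about the noise. The main case is $\gamma=1/2$. The method fits local polynomials, attaches error bars to them by a sign test, and thresholds their wavelet coefficients according to those error bars.

**Theorem 1.1 (Smoothing):** There are constants $C_1(\mathcal F)$, depending only on $\mathcal F$, $\gamma$ and the wavelet basis, with the following property. For area samples of any integrable $f$, and any noise in $\mathcal N$,

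$$\Pr\Big\{\|\hat f^\gamma_n\|_{\mathcal F}\le C_1(\mathcal F)\|f\|_{\mathcal F}\ \text{ for all }\mathcal F\in\mathcal A\text{ with }s>\gamma d/p\Big\}\ge1-8n^{-3}.$$

For point samples of any continuous $f$, the same holds with $\mathcal F$ ranging over $\mathcal S$.

In particular, pure noise from $\mathcal N$ is reconstructed as exactly zero with this probability. To describe the error, let $\mathcal F_B=\{f:\|f\|_{\mathcal F}\le B\}$ with $B>0$, let $\|\cdot\|_2$ be the norm of $L^2[0,1]^d$, and put

$$r(\gamma)=\frac{2\gamma s}{s+\gamma d}.$$

**Theorem 1.2 (Rate of Convergence):** Let $\mathcal F\in\mathcal S$ have smoothness $s$. Under either sampling scheme, for every noise in $\mathcal N(b)$,

$$\sup_{f\in\mathcal F_B}E\|\hat f^\gamma_n-f\|_2^2\le C_2\,(\log n/n)^{r(\gamma)},$$

where $C_2$ depends only on $\mathcal F$, $B$, $b$, $\gamma$ and the basis.

The exponent $r(1/2)=2s/(2s+d)$ is the Gaussian minimax exponent [10], [20]. So $\hat f_n^{1/2}$ has the rate which [8, Theorem 7.1] gives for soft-thresholding in Gaussian noise, with the same power of the logarithm.

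For area samples in Gaussian noise, [8, Section VIII] obtains [Smooth] on a scale much wider than $\mathcal S$. It contains, for instance, $B^s_{2,2}$ for arbitrarily small $s>0$. Theorem 1.1 with $\gamma=1/2$ stops at $s=d/(2p)$, and the next result shows that every method must.

**Theorem 1.3 (Lower Bound):** Consider area samples. Let $\mathcal F_0\in\mathcal A$ have indices $s_0,p_0$ with $\gamma_0=s_0p_0/d<1/2$, and let $K\ge1$. Suppose that an estimator $\hat f$ obeys

$$\Pr\{\|\hat f\|_{\mathcal F_0}\le K\|f\|_{\mathcal F_0}\}\ge1/2 \tag{2}$$

for every $f\in C^\infty$ and every noise in $\mathcal N(1/10)$ with independent terms. Let $\mathcal F\in\mathcal S$ have smoothness $s$. Then in *standard Gaussian white noise*, for $n\ge n_0$,

$$\sup_{f\in\mathcal F_B}E\|\hat f-f\|_2^2\ge c\,K^{-2p_0}\,n^{-r(\gamma_0)} .$$

The constants $c>0$ and $n_0$ do not depend on $\hat f$ or $K$.

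Together with the Gaussian minimax bound, these theorems give the whole tradeoff for area samples. Suppose we demand [Smooth] throughout $\mathcal N$ in a space $\mathcal F_0\in\mathcal A$. Then the supremum of the exponents attainable over $\mathcal F_B$, in Gaussian noise, is

$$r\big(\min(s_0p_0/d,\ 1/2)\big).$$

Here is the reason for the critical index. A bump of height $m^{-1/2}$ covering $m$ cells is just visible in Gaussian noise, and it changes the signs of about $\sqrt m$ observations. The same data could have come from $\sqrt m$ one-cell spikes of comparable height, in slightly skewed noise. In $B^s_{p,q}$, the norm of the spikes is about $m^{s/d-1/(2p)}$ times that of the bump. Hence the bump can safely be reported only if this exponent is not negative.

Section II collects facts about wavelets. Section III solves a deterministic recovery problem, and Section IV supplies its error bars. Section V assembles the estimator, and Sections VI and VII prove the three theorems. Section VIII shows that the obstruction disappears for symmetric noise. Earlier work is discussed in Section IX.

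## II. Cubes, Wavelets, and Smoothness

All cubes are dyadic and half-open. A cube of *level* $j$ has side $2^{-j}$, and $|Q|$ is its volume. We write $\mathrm{Ave}_Q$ for the average over $Q$, $M$ for the Hardy–Littlewood maximal operator, and $\Pi$ for the polynomials of total degree less than $D$.

The orthonormal wavelet basis is grouped by cubes $Q$ of level $j\ge j_0$, with the scaling functions included at level $j_0$. The functions attached to $Q$ are supported in $Q^*$, the union of the level-$j$ cubes at most $\Lambda$ steps from $Q$ in each coordinate. Here $\Lambda$ is a fixed integer. For $j>j_0$ these functions are orthogonal to $\Pi$. Define $Q^{**}$ in the same way with $2\Lambda+1$ steps. Note that $I\subset Q$ implies $I^*\subset Q^*$ and $I^{**}\subset Q^{**}$.

Let $\theta_Q(h)$ be the vector of coefficients of $h$ attached to $Q$, multiplied by $|Q|^{-1/2}$. Then $\|h\|_2^2=\sum_Q|Q|\,|\theta_Q(h)|^2$. For an array $a=(a_Q)$, let $a_j$ be the step function equal to $|a_Q|$ on each cube $Q$ of level $j$, and put

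$$\|a\|_{b^s_{p,q}}=\big\|(2^{js}\|a_j\|_{L^p})_j\big\|_{\ell^q},\qquad \|a\|_{f^s_{p,q}}=\big\|\,\|(2^{js}a_j)_j\|_{\ell^q}\big\|_{L^p}.$$

We write $\|\cdot\|_{\mathbf f}$ for the sequence norm corresponding to $\mathcal F$. Three standard facts will be used.

*1) Norm equivalence* [4], [14], [19]. For $\mathcal F\in\mathcal A$ we have $\|h\|_{\mathcal F}\asymp\|\theta(h)\|_{\mathbf f}$.

*2) Weak type.* Define the local square function

$$G_Qa(x)=\Big(\sum_{I\subset Q}|a_I|^2\,1_I(x)\Big)^{1/2}.$$

There is a constant $C_0$, depending only on the basis, such that

$$\big|\{G_Q\theta(h)>\lambda\}\big|\le\frac{C_0}{\lambda}\int_{Q^*}|h|,\qquad\lambda>0. \tag{3}$$

Indeed, $h\mapsto(\theta_I(h)1_I)_I$ is an isometry from $L^2$ into $L^2(\ell^2)$. Its kernel has gradient $O(|x-x'|^{-d-1})$ in the integration variable $x'$. By the Calderón–Zygmund theorem it is of weak type $(1,1)$, and we apply this to $h1_{Q^*}$.

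*3) Oscillations* [21, Section 3.5]. Put

$$\omega^{(1)}_Q=\min_{P\in\Pi}\mathrm{Ave}_{Q^{**}}|f-P|,\qquad \omega^{(\infty)}_Q=\min_{P\in\Pi}\sup_{Q^{**}}|f-P|.$$

If $v\in\{1,\infty\}$ and $d(1/p-1/v)_+<s<D$, then for every $q$,

$$\|\omega^{(v)}\|_{b^s_{p,q}}\le C\|f\|_{B^s_{p,q}},\qquad \|\omega^{(v)}\|_{f^s_{p,\infty}}\le C\|f\|_{F^s_{p,\infty}}\le C\|f\|_{F^s_{p,q}}. \tag{4}$$

The next lemma turns pointwise bounds into norm bounds.

**Lemma 2.1:** Let $0<u<p$ and $\beta<su$. If two arrays satisfy

$$a_j^u\le\sum_{k\ge0}2^{k\beta}M(c_{j+k}^u)\qquad\forall j,$$

then $\|a\|_{b^s_{p,q}}\le C\|c\|_{b^s_{p,q}}$. If also $u<q$ and $p<\infty$, then $\|a\|_{f^s_{p,q}}\le C\|c\|_{f^s_{p,q}}$.

*Proof:* The hypothesis says that

$$(2^{js}a_j)^u\le\sum_{k\ge0}2^{-k(su-\beta)}M\big((2^{(j+k)s}c_{j+k})^u\big).$$

For the first claim take $L^{p/u}$ norms and use the maximal theorem. Convolution with a geometrically decaying sequence is bounded on every $\ell^{q/u}$. For the second claim take norms in $L^{p/u}(\ell^{q/u})$, where $M$ is bounded by the Fefferman–Stein inequality [13]. ∎

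## III. Thresholding and Recovery from Error Bars

There is no randomness in this section. We are given a function $g\in L^2$, a finite partition $\mathcal J$ of $[0,1)^d$ into cubes of level at least $j_0$, and finite error bars $t_J\ge0$ for $J\in\mathcal J$. Put $t=\sum_Jt_J1_J$.

The error bars are allowed to be wrong. For an integrable $f$, their failure is measured by the array

$$\nu_J=\big(\mathrm{Ave}_J|f-g|-t_J\big)_+\quad(J\in\mathcal J),\qquad \nu_Q=0\quad(Q\notin\mathcal J). \tag{5}$$

Call a cube $Q$ of level at least $j_0$ *resolved* if no member of $\mathcal J$ which meets $Q^*$ is larger than $Q$. There are finitely many resolved cubes, and for each of them $Q^*$ is a union of members of $\mathcal J$. Let $\mathcal R$ be the orthogonal projection onto the basis functions attached to resolved cubes, and let $\bar\theta=\theta(\mathcal Rg)$. Define thresholds

$$\lambda_Q=\frac{8C_0}{|Q|}\int_{Q^*}t .$$

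*Keep* a resolved cube $Q$ if $G_Q\bar\theta>\lambda_Q$ on more than half of $Q$, and *discard* it otherwise. Let $\hat g$ have coefficients $\hat\theta_Q=\bar\theta_Q$ at the kept cubes and zero elsewhere.

**Theorem 3.1:** For every $\mathcal F\in\mathcal A$ and every integrable $f$,

$$\|\hat g\|_{\mathcal F}\le C\big(\|f\|_{\mathcal F}+\|\nu\|_{\mathbf f}\big),$$

where $C$ depends only on $\mathcal F$ and the basis.

*Proof:* Let $Q$ be a kept cube of level $j$, and put

$$\rho_Q=|Q|^{-1}\sum_{J\in\mathcal J,\,J\subset Q^*}|J|\,\nu_J .$$

By (3) and (5), outside a set of measure at most $|Q|/4$,

$$G_Q\theta(g-f)\le\frac{4C_0}{|Q|}\int_{Q^*}|g-f|\le\frac{\lambda_Q}2+4C_0\rho_Q .$$

Since $Q$ is kept, there is a set $E\subset Q$ with $|E|\ge|Q|/4$ on which this holds and also $\lambda_Q<G_Q\bar\theta$. On $E$,

$$G_Q\bar\theta\le G_Q\theta(f)+\tfrac12G_Q\bar\theta+4C_0\rho_Q,$$

and therefore

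$$|\hat\theta_Q|\le G_Q\bar\theta\le2G_Q\theta(f)+8C_0\rho_Q. \tag{6}$$

By the definition of $\mathcal A$ we can choose $0<u\le1$ with $u<p$ and $d(1-u)<su$, and with $u<q$ in the Triebel case. Subadditivity gives

$$(G_Q\theta(f))^u\le\sum_{k\ge0}\theta(f)_{j+k}^u,\qquad \rho_Q^u\le\sum_{k\ge0}2^{kd(1-u)}\,|Q|^{-1}\int_{Q^*}\nu_{j+k}^u .$$

Raise (6) to the power $u$ and average over $E$. With $c_Q=|\theta_Q(f)|+\nu_Q$, we obtain everywhere

$$\hat\theta_j^u\le C\sum_{k\ge0}2^{kd(1-u)}M(c_{j+k}^u).$$

Lemma 2.1 and the norm equivalence finish the proof. ∎

**Theorem 3.2:** $\|\hat g-\mathcal Rg\|_2\le C\|t\|_2$, where $C$ depends only on the basis.

*Proof:* We select discarded cubes in generations, starting with the maximal ones. For a selected $Q$, its *stopping cubes* are the maximal $I\subset Q$ with

$$\sum_{I\subset I'\subset Q}|\bar\theta_{I'}|^2>\lambda_Q^2 .$$

Their union is $\{G_Q\bar\theta>\lambda_Q\}$. Because $Q$ was discarded, the remainder $E_Q$ of $Q$ has measure at least $|Q|/2$. The next generation consists of the maximal discarded cubes contained in stopping cubes. The process terminates, and the sets $E_Q$ are disjoint.

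Assign to $Q$ all its subcubes which are not contained in one of its stopping cubes. At each point the assigned cubes form a chain along which $\sum|\bar\theta_I|^2\le\lambda_Q^2$. They therefore contribute at most $\lambda_Q^2|Q|$ to $\sum|I||\bar\theta_I|^2$.

Every discarded cube is assigned to some selected $Q$, and $\lambda_Q\le C\,Mt$ on $Q$. Hence

$$\|\hat g-\mathcal Rg\|_2^2\le2\sum_{Q\text{ selected}}\lambda_Q^2|E_Q|\le C\|Mt\|_2^2\le C\|t\|_2^2.\qquad∎$$

The bound does not grow with the number of levels. This is why we threshold square functions instead of single coefficients.

## IV. What Signs Can Certify

### A. A Capped Pyramid

Put $L=2\log n$. For a cube $K$ of level $j\le j_1$, which contains $n|K|$ cells, define

$$\tau_j=\Big(\frac{2^{jd}L}{n}\Big)^{\gamma},\qquad w(K)=n|K|\,\tau_j .$$

Given a function $h$, set $V(i)=1\{y_i>h_i\}-\frac12$ on cells. Then add upward through the dyadic tree, capping at every node:

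$$V(K)=\min\Big\{4w(K),\ \sum_{K'\text{ child of }K}V(K')\Big\}.$$

Since $w\ge1$ on cells, unwinding the recursion gives

$$V(J)=\min_{\mathcal K}\Big\{\sum_{i\subset J\setminus\bigcup\mathcal K}V(i)+4\sum_{K\in\mathcal K}w(K)\Big\}. \tag{7}$$

Here $\mathcal K$ ranges over families, possibly empty, of disjoint subcubes of $J$ of level at most $j_1$.

We write "$h\prec y$ on $J$" if $V(J)\ge2w(J)$. This relation persists when $h$ is decreased. We write "$h\succ y$ on $J$" if $-h\prec-y$ on $J$. Each statement below about $\prec$ has a mirror image for $\succ$.

For real $x$, let $\Omega(x)$ be the event that, for both signs and all cubes $K$ of level at most $j_1$,

$$\Big|\sum_{i\subset K}\big(1\{\pm z_i>x\}-\Pr\nolimits_i\{\pm z_i>x\}\big)\Big|\le w(K).$$

If $n|K|<L$ the inequality is automatic. Otherwise $w(K)^2\ge Ln|K|$, because $\gamma\le1/2$. The Azuma–Hoeffding inequality then bounds the chance of a violation by $2e^{-2L}=2n^{-4}$. There are at most $2n$ cubes, so

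$$\Pr\,\Omega(x)\ge1-8n^{-3}. \tag{8}$$

On $\Omega(x)$, the corresponding sum over $J\setminus\bigcup\mathcal K$ is at most $w(J)+\sum_{\mathcal K}w(K)$ in absolute value. The events $\Omega(x)$ do not involve $h$, so $h$ may depend on the data in what follows.

**Lemma 4.1:** Let the noise be in $\mathcal N$ and let $\Omega(0)$ occur. Suppose $h\prec y$ on $J$. Then every family $\mathcal K$ of subcubes of $J$, of level at most $j_1$, which covers the cells $i\subset J$ with $f_i>h_i$, satisfies

$$\sum_{K\in\mathcal K}(|K|/|J|)^{1-\gamma}\ge1/5 .$$

In particular, there is at least one such cell.

*Proof:* We may take the cubes to be disjoint. At an uncovered cell, $y_i>h_i$ implies $z_i>0$. Hence (7) gives

$$2w(J)\le w(J)+\sum_{\mathcal K}w(K)+4\sum_{\mathcal K}w(K).$$

Finally, $w(K)/w(J)=(|K|/|J|)^{1-\gamma}$. ∎

The set where $f$ exceeds $h$ may thus have small volume, but it has large Hausdorff content in dimension $(1-\gamma)d$.

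**Lemma 4.2:** Let the noise be in $\mathcal N(b)$ and let $J$ have level $j$. Suppose that $a=3\tau_j/b\le b$ and that $\Omega(-a)$ occurs. If $f-h\ge a$ on $J$, then $h\prec y$ on $J$.

*Proof:* We have $y_i>h_i$ whenever $z_i>-a$, and $\Pr_i\{z_i>-a\}\ge\frac12+3\tau_j$. Also $\tau_jn|K|\le w(K)$ for $K\subset J$. So for every $\mathcal K$, the first sum in (7) is at least

$$3\Big(w(J)-\sum_{\mathcal K}w(K)\Big)-w(J)-\sum_{\mathcal K}w(K)=2w(J)-4\sum_{\mathcal K}w(K).\qquad∎$$

### B. Error Bars for Polynomials

By Markov's inequality for derivatives of polynomials, there is an integer $k_0=k_0(d,D)$ with the following property. For every cube $J$ and every $P\in\Pi$, some subcube $k_0$ levels below $J$ has

$$P\ge\tfrac12\sup_J|P|\ \text{ throughout,}\quad\text{or}\quad P\le-\tfrac12\sup_J|P|\ \text{ throughout.} \tag{9}$$

We call the subcubes at this depth the *test cubes* of $J$. For $J$ of level between $j_0$ and $j_1-k_0$, define

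$$t_J(P)=2\inf\{x\ge0:\ P-x\prec y\text{ and }P+x\succ y\text{ on every test cube of }J\},$$

with $\inf\emptyset=\infty$.

These are not confidence bounds for $f$. However, they can fail only to the extent that $f$ is itself rough. Write $\omega=\omega^{(1)}$ for area samples and $\omega=\omega^{(\infty)}$ for point samples.

**Theorem 4.3:** Let the noise be in $\mathcal N$ and let $\Omega(0)$ occur. For all such $J$, all $P\in\Pi$, and all $u>0$ and $\gamma'>\gamma$,

$$\big(\mathrm{Ave}_J|f-P|-t_J(P)\big)_+^u\le C\sum_{K\subset J}(|K|/|J|)^{1-\gamma'}\omega_K^u. \tag{10}$$

The constant depends only on $u,\gamma,\gamma'$ and the basis.

*Proof:* Let $P^f_K$ attain the minimum defining $\omega_K$. If $K'$ is a child of $K$, equivalence of norms on $\Pi$ gives

$$\sup_{K'}|P_K^f-P_{K'}^f|\le C(\omega_K+\omega_{K'}).$$

If $K$ is the cell $i$, then $|f_i-(P^f_K)_i|\le C\omega_K$. Telescoping, we get

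$$|f_i-(P^f_J)_i|\le C\sum_{i\subset K\subset J}\omega_K,\qquad i\subset J. \tag{11}$$

Put $\Delta=\sup_J|P-P_J^f|$, so that $\mathrm{Ave}_J|f-P|\le\Delta+C\omega_J$. It suffices to bound $\delta=(\Delta-t_J(P))/4$ when this is positive.

Set $x=\Delta/2-\delta$, which exceeds $t_J(P)/2$. By (9) and symmetry, we may assume that $P-x\ge P^f_J+\delta$ on a test cube $J'$. By the definition of $t_J(P)$, we also have $P-x\prec y$ on $J'$.

Let $\eta=(\gamma'-\gamma)/u$. Let $\mathcal K$ be the family of cubes $K\subset J$, of level at most $j_1$, with

$$\omega_K\ge c\,\delta\,(|K|/|J|)^\eta .$$

If $c$ is small enough, (11) and the sum of a geometric series show that $\mathcal K$ covers every cell of $J$ with $f_i-(P_J^f)_i>\delta$. In particular it covers every cell of $J'$ with $f_i>P_i-x$. Lemma 4.1, applied to the nonempty intersections $K\cap J'$, yields

$$\frac{2^{-k_0d}}5\le\sum_{K\in\mathcal K}(|K|/|J|)^{1-\gamma}\le(c\delta)^{-u}\sum_{K\subset J}(|K|/|J|)^{1-\gamma'}\omega_K^u .\qquad∎$$

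## V. The Estimator

*1) Pilot.* Say that $P\in\Pi$ *fits* a cube $K$ if there is no subcube $J\subset K$, of any level $j\le j_1$, on which $P+\tau_j\prec y$ or $P-\tau_j\succ y$. Every polynomial fits a single cell, so the maximal cubes admitting a fit form a partition. Choose a fitting polynomial on each. The conditions are semialgebraic, so this can be done measurably. Clip the resulting function to $[-\log n,\log n]$ and call it $\tilde f$.

*2) Error bars.* For each $J$ of level between $j_0$ and $j_1-k_0$, let $P_J\in\Pi$ be the least-squares approximation to $\tilde f$ on $J^{**}$. Put $t_J=t_J(P_J)$ and

$$\mathrm{cost}(J)=|J|\,t_J^2+\int_{J^{**}}|\tilde f-P_J|^2 .$$

Let $\mathcal J$ be a partition into such cubes with the least total cost. It can be found by pruning the dyadic tree from the bottom. If no partition has finite cost, set $\hat f_n^\gamma=0$.

*3) Thresholding.* Otherwise apply the rule of Section III to $g=\sum_{J\in\mathcal J}P_J1_J$ with error bars $t_J$, and set $\hat f_n^\gamma=\hat g$.

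Least-squares projection onto $\Pi$ is uniformly bounded in the supremum norm on the boxes $J^{**}$. Hence, whatever the data,

$$\sup_{J^{**}}|P_J|\le C\log n,\qquad\|\hat f^\gamma_n\|_2\le C\log n. \tag{12}$$

## VI. Proof of the Upper Bounds

### A. Proof of Theorem 1.1

We work on $\Omega(0)$, which has the required probability by (8) and does not depend on $\mathcal F$. We may assume that Step 3) is reached. By Theorem 3.1, it is enough to prove $\|\nu\|_{\mathbf f}\le C\|f\|_{\mathcal F}$.

Under either sampling scheme $sp>\gamma d$. Choose $u<p$ and $\gamma'>\gamma$ with $su>\gamma'd$. Grouping the terms of (10) by level gives

$$\nu_j^u\le C\sum_{k\ge0}2^{kd\gamma'}M(\omega_{j+k}^u).$$

For a Besov space, Lemma 2.1 and (4) now give $\|\nu\|_{b^s_{p,q}}\le C\|f\|_{B^s_{p,q}}$.

For a Triebel space, recall that $\nu$ is supported on disjoint cubes. Its $f^s_{p,q}$ norm therefore does not depend on $q$, and

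$$\|\nu\|_{f^s_{p,q}}=\|\nu\|_{f^s_{p,\infty}}\le C\|\omega\|_{f^s_{p,\infty}}\le C\|f\|_{F^s_{p,q}}.$$

In both cases (4) applies with $v=1$ for area samples and $\mathcal F\in\mathcal A$, and with $v=\infty$ for point samples and $\mathcal F\in\mathcal S$. ∎

### B. Proof of Theorem 1.2

Constants may now depend on $\mathcal F$, $B$ and $b$. By (12) we may assume that $n$ is large. Since $s>d/p$, we then have $\sup|f|\le\log n$.

Let $j_+$ be the largest $j$ with $3\tau_{j+k_0}\le b^2$. Then

$$j_0\le j_+\le j_1-k_0,\qquad \tau_{j_+}\asymp1,\qquad 2^{-j_+d}\asymp L/n .$$

We work on the intersection of $\Omega(0)$ with the events $\Omega(-3\tau_j/b)$, $j\le j_++k_0$. By (8) and (12), its complement contributes $O(n^{-3}\log^3n)$ to the risk.

*Accuracy of the pilot.* Suppose that $K$ has level $j\le j_+$, and that $|f-P^*|\le\tau_j$ on $K$ for some $P^*\in\Pi$. We claim that

$$|\tilde f-f|\le C\tau_j\quad\text{on }K. \tag{13}$$

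The numbers $\tau_j$ increase with $j$, so $P^*$ fits $K$ by the last assertion of Lemma 4.1. Thus $K$ lies in one cube of the pilot partition, and the polynomial $P$ chosen there also fits $K$.

Let $\Delta=\sup_K|P^*-P|$. By (9) and symmetry, we may assume that on a test cube

$$f-(P+\tau_{j+k_0})\ge\Delta/2-2\tau_{j+k_0}.$$

If the right side were at least $3\tau_{j+k_0}/b$, Lemma 4.2 would contradict the fit of $P$. Hence $\Delta\le C\tau_j$. Clipping does not increase the error, so (13) follows.

*A partition of small cost.* Call a cube $J$ of level $j\in[j_0,j_+]$ *good* if $\omega_J^{(\infty)}\le\tau_j$. Let $\mathcal J_0$ consist of the maximal good cubes, together with the cubes of level $j_+$ which they leave uncovered. Put

$$e(J)=\mathrm{cost}(J)+\int_J|\tilde f-f|^2 .$$

If $J$ is good, (13) applies to every level-$j$ cube in $J^{**}$. Both $f$ and $\tilde f$ are then within $C\tau_j$ of one polynomial on $J^{**}$, and hence within $C\tau_j$ of $P_J$. Lemma 4.2 gives $t_J\le C\tau_j$, so that $e(J)\le C|J|\tau_j^2$.

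For an uncovered cube, (12) and Lemma 4.2 give $t_J\le C\log n$, so that $e(J)\le C|J|\log^2n$.

By (4), $\|\omega_j^{(\infty)}\|_{L^p}\le C2^{-js}$. If $p=\infty$, replace it here by any finite $p>d/s$. The cubes of level $j$ which are not good therefore have total volume at most $C(2^{-js}/\tau_j)^p$. A maximal good cube of level $j>j_0$ has a parent which is not good. Consequently

$$\sum_{J\in\mathcal J_0}e(J)\le C\sum_{j\ge j_0}\tau_j^2\min\big\{1,(2^{-js}/\tau_j)^p\big\}+C(L/n)^{sp/d}\log^2n .$$

The last term is $O(1/n)$. The terms of the series grow geometrically until $\tau_j\asymp2^{-js}$, where $\tau_j^2\asymp(L/n)^{r(\gamma)}$. After that they decay geometrically, because $sp>d\ge2\gamma d$. Thus

$$\sum_{J\in\mathcal J_0}e(J)\le C(L/n)^{r(\gamma)}. \tag{14}$$

This bounds $\|\tilde f-f\|_2^2$. By minimality, it also bounds the total cost $\Gamma$ of $\mathcal J$.

*From the pilot to the estimate.* Write

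$$\hat f^\gamma_n-\tilde f=(\hat g-\mathcal Rg)+\mathcal R(g-\tilde f)+(\mathcal R\tilde f-\tilde f).$$

The first term has squared norm at most $C\Gamma$, by Theorem 3.2. The second has squared norm at most $\Gamma$.

For the third, let $Q$ be unresolved. Then $Q^*$ meets some $J\in\mathcal J$ larger than $Q$. Hence $Q^*\subset J^{**}$, and $Q$ has level greater than $j_0$. It follows that

$$\theta_Q(\tilde f)=\theta_Q\big((\tilde f-P_J)1_{J^{**}}\big).$$

Bessel's inequality, applied for each $J$, gives $\|\mathcal R\tilde f-\tilde f\|_2^2\le\Gamma$. Together with (14), this proves the theorem. ∎

## VII. Proof of the Lower Bound

We first split a slightly shifted normal law into two parts.

**Lemma 7.1:** If $|\mu|\le1/20$, then

$$N(\mu,1)=(1-\kappa)H_0+\kappa H_1,\qquad0\le\kappa\le|\mu|,$$

where $H_0$ has median $0$ and $H_1$ has a median $m$ with $|m|\le5|\mu|$. Centered at these medians, both laws satisfy the inequalities defining $\mathcal N(1/10)$.

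*Proof:* The case $\mu=0$ is trivial, and by symmetry we may take $\mu>0$. Let $Y\sim N(\mu,1)$ and put

$$\kappa=\Pr\{Y>0\}-\Pr\{Y<0\}\le0.8\mu .$$

The density of $Y$ exceeds $0.35$ on $[-1/4,1/2]$. So there is $a\le5\mu$ with $\Pr\{0<Y<a\}=2\kappa$. Let $H_1$ be the law of $Y$ given $0<Y<a$.

The remainder $H_0$ is obtained by halving the density of $Y$ on $(0,a)$ and renormalizing. This removes mass $\kappa$ from the positive half-line, so $H_0$ has median zero. Its density exceeds $1/10$ on $[-1/10,1/10]$. The density of $H_1$ exceeds $1$ throughout $(0,a)$. These bounds give the required inequalities. ∎

*Proof of Theorem 1.3:* Choose $j$ with $2^j\asymp n^{\gamma_0/(s+\gamma_0d)}$, so that

$$2^{-js}\asymp(2^{jd}/n)^{\gamma_0}. \tag{15}$$

Take one wavelet $\psi_Q$ for each cube of level $j$. With a small constant $\varepsilon>0$, put

$$A=\varepsilon K^{-p_0}2^{-js},\qquad f^0=A\sum_Q|Q|^{1/2}\psi_Q .$$

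By the norm equivalence, $f^0\in\mathcal F_B$ for small $\varepsilon$. Its area samples $\mu_i$ obey $|\mu_i|\le CA\le1/20$.

Apply Lemma 7.1 to each $\mu_i$, obtaining $\kappa_i$, $m_i$, $H_{0,i}$ and $H_{1,i}$. Draw independent Bernoulli variables $\xi_i$ with means $\kappa_i$. Given $\xi$, draw the $y_i$ independently from $H_{\xi_i,i}$. These data have two descriptions.

*Unconditionally*, they are exactly the samples of $f^0$ in standard Gaussian white noise.

*Given $\xi$*, they are the samples of

$$f^\xi=\sum_i\xi_im_i\chi_i$$

in independent noise from $\mathcal N(1/10)$. Here the $\chi_i$ are translates and dilates of one $C^\infty$ bump, with $\chi_i$ supported inside cell $i$ and having average one there.

In a space of $\mathcal A$, smooth atoms need no vanishing moments [14], [21]. The atomic estimate at the single level $j_1$ reads

$$\|f^\xi\|_{\mathcal F_0}\le Cn^{s_0/d}\Big(n^{-1}\sum_i\xi_i|m_i|^{p_0}\Big)^{1/p_0}.$$

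By Markov's inequality, $n^{-1}\sum\xi_i\le CA$ with probability at least $3/4$. We apply (2) conditionally on $\xi$. Using (15), we find that with probability at least $1/4$,

$$\|\hat f\|_{\mathcal F_0}\le CKA\,(n^{\gamma_0}A)^{1/p_0}\le C\varepsilon^{1/p_0}A\,2^{js_0}. \tag{16}$$

This event concerns only $\hat f$. It therefore has probability at least $1/4$ when $f^0$ is observed in Gaussian noise.

Now suppose that $\|\hat f-f^0\|_2\le A/4$. Since $|\theta_Q(f^0)|=A$ at level $j$, at least three quarters of the cubes of that level have $|\theta_Q(\hat f)|\ge A/2$. This gives $\|\hat f\|_{\mathcal F_0}\ge cA2^{js_0}$, which contradicts (16) if $\varepsilon$ is small enough. Hence

$$E\|\hat f-f^0\|_2^2\ge A^2/64\ge cK^{-2p_0}n^{-r(\gamma_0)}.\qquad∎$$

The proof also applies to the norm of bounded variation, which lies between those of $B^1_{1,\infty}$ and $B^1_{1,1}$. (Take $\min(R,D)>1$.) Here $\gamma_0=1/d$. So in three or more dimensions, no nearly minimax method can promise, for all median-zero noise, to stay within a constant multiple of this norm of $f$.

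## VIII. Symmetric Noise

The errors used in Section VII have uniformly sub-Gaussian tails. What makes them harmful is their asymmetry, as the next result shows. Call the noise *symmetric* if the law of each $z_i$, given its predecessors, is symmetric about zero.

**Theorem 8.1:** Consider area samples and fix $b$. There is an estimator, depending on $b$, with two properties.

1. Under every symmetric noise, with probability at least $1-8n^{-3}$, its norm is at most $C(\mathcal F,b)\|f\|_{\mathcal F}$ for *all* $\mathcal F\in\mathcal A$.
2. Under symmetric noise in $\mathcal N(b)$, it obeys the bound of Theorem 1.2 with $\gamma=1/2$.

*Proof:* Take $\gamma=1/2$, and let $\phi(x)$ be $x$ clipped to $[-1,1]$. Leave the pilot unchanged. In the definition of $t_J(P)$ only, let "$h\prec y$" on a cube $K$ of level $j$ mean

$$\mathrm{Ave}_{i\subset K}\,\phi(y_i-h_i+v)\ge2\tau_j+2b^2v\qquad\text{for all }0\le v\le\tfrac14, \tag{17}$$

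and let $\succ$ be the mirror image.

By symmetry and the Azuma–Hoeffding inequality, with probability at least $1-8n^{-3}$ we have $|\mathrm{Ave}_{i\subset K}\,\phi(z_i)|\le2\tau_j$ for all $K$. On this event (17) implies

$$\mathrm{Ave}_{i\subset K}\min\{(f_i-h_i+v)_+,2\}\ge2b^2v .$$

In the proof of Theorem 4.3, apply this on $K=J'$, with $h=P-x\ge P_J^f+\delta$ and $v=\min(\delta/2,1/4)$. The left side is at most $C\min(1,4/\delta)\,\omega_J$, so $\delta\le Cb^{-2}\omega_J$. Thus $\nu_J\le Cb^{-2}\omega_J$. Property 1 follows from (4), the disjointness of the members of $\mathcal J$, and Theorem 3.1.

For property 2 we need a substitute for Lemma 4.2. For $0\le x\le1/2$, the conditional mean of $\phi(\pm z_i+x)$ is

$$\int_0^x\Pr\nolimits_i\{|z_i+v|<1\}\,dv\ge2b^2x .$$

Apply the Azuma–Hoeffding inequality on a grid of values $x$ with mesh $1/n$, and use the Lipschitz continuity of $\phi$. With probability $1-O(n^{-2})$,

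$$\mathrm{Ave}_{i\subset K}\,\phi(\pm z_i+x)\ge2b^2x-3\tau_j$$

for all $K$ and all $0\le x\le1/2$. Hence (17) holds whenever $f-h\ge3\tau_j/b^2$ on $K$ and $3\tau_j/b^2\le1/4$.

Define $j_+$ by $12\tau_{j+k_0}\le b^2$, and use this fact to bound the $t_J$ in Section VI-B. The rest of that proof is unchanged. ∎

## IX. Discussion

### A. Scope

The proof of Theorem 1.1 uses no property of the pilot. Steps 2) and 3) can therefore be applied to any square-integrable estimate, even one computed from the same data, and the result will satisfy [Smooth].

We have not decided whether the rate $(\log n/n)^{2s/(2s+d)}$ is compatible with [Smooth] exactly on the line $s_0=d/(2p_0)$. That line contains bounded variation in the plane. Our bounds determine the power of $n$ in the tradeoff, but not factors of order $n^{o(1)}$. Triebel spaces with $s\le d(1/q-1)$ are not covered. We have made no attempt to obtain small constants or fast algorithms.

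### B. Previous Work on Robust Wavelet Methods

Donoho and Yu [11] replace the wavelet pyramid by one built from block medians. Averkamp and Houdré [2] study the risk of thresholding in non-Gaussian noise. Brown, Cai, and Zhou [3] apply block thresholding to binned medians, and obtain adaptive rates over a range of Besov balls for independent, identically distributed errors with a regular density. Where their risk bounds apply, they are better than ours by a power of $\log n$. To our knowledge, none of these methods has been shown to satisfy [Smooth] over a class such as $\mathcal N$.

### C. Previous Work on Signs

Confidence sets built from the signs of residuals are well established; see Davies and Kovac [5], Dümbgen and Johns [12], and Fryzlewicz [15]. Minimizing one roughness measure over a confidence set gives an estimate no rougher than the truth in that measure. This idea appears in [7] and [6]. The minimizer depends on the measure chosen, whereas Theorem 1.1 treats the whole scale with one function. Theorem 1.3 applies equally to methods designed for a single norm.

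### D. Sources of the Method

Capping mass along a dyadic tree is the usual proof of Frostman's lemma [17]. Theorem 4.3 draws on the classical principle that smooth functions have exceptional sets of small Hausdorff content [1]. Quantiles of local square functions, and the stopping-time argument behind Theorem 3.2, come from Frazier and Jawerth [14].

The pilot is a sign-based form of local bandwidth selection [16], and the pruning follows dyadic CART [9]. Disguising an irregular median function as noise is a device used in impossibility results for distribution-free inference, for example by Medarametla and Candès [18]. Lemma 7.1 does this while altering only a fraction $|\mu|$ of the cells, and that fraction produces the index $d/(2p)$.
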